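\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\title{\Large Limits of design-unbiased statistical learning in survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-14mm}
\emph{Abstract:} Subsampling Rao-Blackwellisation makes machine-learning-assisted survey estimation exactly design-unbiased. We ask how many observations an exactly unbiased estimator of any kind can learn from under a given design. The answer is determined by the overlaps between the possible samples, through a lower bound of Godambe-Joshi type that is sharp for every design. If a design has the first- and second-order inclusion probabilities of simple random sampling of $n$ out of $N$ units, one can always learn from $n(n-1)/(N-1)$ observations, and under symmetric block designs from no more. Matching inclusion probabilities of much higher order leaves the threshold at about $n^2/N$, and it remains sharp for noisy binary outcomes. Just beyond it lie models for which no design-unbiased estimator improves on the Horvitz-Thompson estimator, while the ordinary model-assisted estimator is fully efficient. Subsampling Rao-Blackwellisation itself can be confined to $O(\log N)$ training units.

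\bigskip \noindent
\emph{Keywords:} Godambe-Joshi bound, sample overlap, block design, limited independence

\section{Introduction}

Model-assisted estimators are as a rule only approximately design-unbiased. Sanguiao Sande and Zhang (2020) remove the bias by their \emph{subsampling Rao-Blackwell (SRB)} method, which is formulated for any learner and a general sampling design. Under simple random sampling (SRS) it allows the learner to be trained on $n-1$ of the $n$ observations, which suggests that exact unbiasedness need cost very little. They leave open the choice of the subsampling scheme and of the training size. Behind this lies a more basic question: under a given design, how much can be learned by \emph{any} exactly unbiased estimator?

Later work does not settle it. Zhang et al.\ (2026) extend the unbiased approach to prediction and classification. An et al.\ (2026) give conditions under which cross-fitted estimators asymptotically reach the bound of Godambe and Joshi (1965). That bound covers all design-unbiased estimators, as does the minimax bound of Aronow and Lopatto (2026). But the first takes the outcomes to be independent and the second lets them vary freely in a rectangle, so that neither accounts for learning about one unit from the others. We know of no lower bound showing that a model which can be learned from the sample may be useless for unbiased estimation.

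We obtain three results.
\begin{itemize}
\item[(i)] For every design, we find the exact worst-case anticipated variance of the best unbiased estimator when $m$ observations identify the population and fewer are of no use. It is the Godambe-Joshi bound, with each inclusion probability replaced by the probability that the unit can be \emph{reached} from the sample through overlaps of size $m$ (Theorem 1).
\item[(ii)] The first- and second-order inclusion probabilities of SRS guarantee unbiased learning from $n(n-1)/(N-1)$ observations, and this cannot be improved. The threshold stays at $\{1+o(1)\}n^2/N$ even if all the inclusion probabilities up to order $t$ are those of SRS, provided $t\log N=o(n^2/N)$ (Theorem 2). The SRB method can fall far short of it.
\item[(iii)] For noisy binary outcomes, the best unbiased estimator can pass from full efficiency to no gain at all at the same threshold, whereas the ordinary biased estimator stays efficient up to $n$ (Theorem 3).
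\end{itemize}
With a sampling fraction of 10\%, exact unbiasedness can thus cost 90\% of the training data, under a design that the usual conditions on inclusion probabilities cannot tell from SRS.

Several older ideas are involved. When the possible samples are disjoint, there is hardly any choice of unbiased estimator (Hanurav, 1966), while connectedness of a design yields unbiased linear weights that sum to $N$ (Patel and Dharmadhikari, 1977). Theorem 1 carries these observations to overlaps of any size and to non-linear estimators. Designs that imitate SRS on a small support go back to Chakrabarti (1963) and Wynn (1977), and are used in controlled sampling (Rao and Nigam, 1990). Chen (2026) uses block designs to show that low-order inclusion probabilities do not determine asymptotic normality. Other tools are credited where they appear.

Section \ref{overlap} treats general designs, and Section \ref{copies} the designs that imitate SRS. Section \ref{illustration} works out a numerical example. Section \ref{summary} states what remains open.

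\section{Unbiased learning from sample overlaps} \label{overlap}

Let $s$ be selected from $U=\{1,...,N\}$ with probability $p(s)$, and let $\mathcal S=\{s: p(s)>0\}$. We assume $U\notin\mathcal S$ and $\pi_i=\Pr(i\in s)>0$ for all $i$. The target is $Y=\sum_{i\in U}y_i$. Write $y_A=(y_i: i\in A)$, and $H_s(v)=\sum_{i\in s}v_i/\pi_i$ for $v\in\mathbb R^N$, so that $H_s(y)$ is the Horvitz-Thompson (HT) estimator.

An estimator $T=T(s,y_s)$ may depend in any way on the design, on features known for all the units, and on the assumed model. It is \emph{design-unbiased} if $E_p(T)=Y$ for every $y$. In our lower bounds the outcomes lie in a finite set $\mathcal Y$, and unbiasedness is needed only on $\mathcal Y^N$. Randomised estimators are covered as well, since averaging over the randomisation keeps the mean and does not increase the variance. The \emph{anticipated variance} under a model $\xi$ for $y$ is $E_\xi V_p(T)$. A plain $E$ denotes expectation over both $\xi$ and $p$.

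\subsection{The overlap graph}

A \emph{learner} maps a training set $A$ and its outcomes $y_A$ to a vector of predictions $\mu_A\in\mathbb R^N$. The SRB method draws $s_1\subset s$ with probability $q(s_1|s)$, and averages
\[
\widehat Y_1=\sum_{i\in s_1}y_i+\sum_{i\notin s_1}\mu_{s_1,i}+\sum_{i\in s\setminus s_1}(y_i-\mu_{s_1,i})/\pi_{2i}
\]
over $q$, where $\pi_{2i}=\Pr(i\in s\,|\,s_1)$. Its unbiasedness rests on $\pi_{2i}>0$ for every possible $s_1$ and every $i\notin s_1$, in which case we call $q$ \emph{valid}. Validity implies that the samples containing $s_1$ cover $U$. The following notion is less demanding.

Let $G_m$ be the graph on $\mathcal S$ in which distinct samples $s,s'$ are adjacent if $|s\cap s'|\geq m$. The \emph{reach} $R_m(s)$ is the union of the samples in the connected component of $s$. Put
\[
\Pi_i(m)=\Pr\{i\in R_m(s)\}\geq\pi_i~.
\]
The \emph{overlap number} $m(p)$ of the design is the largest $m\geq 0$ such that $R_m(s)=U$ for all $s\in\mathcal S$. A valid scheme with training size $n_1$ must have $n_1\leq m(p)$.

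\paragraph{Example: Standard designs} Under SRS, stratified SRS or conditional Poisson sampling of size $n$, one can move between any two samples by exchanging one unit at a time, so that $m(p)=n-1$. Under equal-probability systematic sampling with an integer interval, $m(p)=0$. Suppose next that $k$ out of $k'>k$ clusters are selected by SRS, and then a proper subsample of $n/k$ units by SRS in each. Then $\Pi_i(m)$ equals $1$ for $m\leq n-n/k$, equals $k/k'$ for $n-n/k<m<n$, and equals $\pi_i$ for $m\geq n$.

\subsection{The form of an unbiased estimator}

\paragraph{\em Proposition 1} Let $T$ be design-unbiased on $\mathcal Y^N$, and let $C\subset\mathcal S$. Then $\sum_{s\in C}p(s)T(s,y_s)$ is a sum of functions, each of which depends either on at most one $y_i$ with $i\in\bigcup_{s\in C}s$, or only on $y_{s\cap s'}$ for some $s\in C$ and $s'\in\mathcal S\setminus C$.

\medskip\noindent
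\emph{Proof:} Fix an element of $\mathcal Y$, and let $y^B$ equal $y$ on $B$ and this element elsewhere. For any function $g$ on $\mathcal Y^N$, put
\[
g_B(y)=\sum_{B'\subset B}(-1)^{|B\setminus B'|}g(y^{B'})~.
\]
M\"obius inversion gives $g=\sum_{B\subset U}g_B$. The term $g_B$ depends only on $y_B$ and is linear in $g$. It vanishes if $g$ does not depend on $y_j$ for some $j\in B$. Now take
\[
g(y)=\sum_{s\in C}p(s)T(s,y_s)=Y-\sum_{s'\in\mathcal S\setminus C}p(s')T(s',y_{s'})~.
\]
By the first expression, $g_B=0$ unless $B\subset s$ for some $s\in C$. By the second, $g_B=0$ unless $|B|\leq1$ or $B\subset s'$ for some $s'\in\mathcal S\setminus C$. $\square$

\subsection{A lower bound and its attainment}

Let $2\leq m\leq N$. Call a model $\xi$ on $\mathcal Y^N$, with means $a_j$ and variances $\sigma_j^2$, \emph{$m$-hard} if
\begin{equation}\label{hard}
E_\xi(y_j\,|\,y_A)=a_j\qquad\text{whenever } |A|<m \text{ and } j\notin A~.
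\end{equation}
That is, fewer than $m$ observations are of no use for prediction. In particular, the outcomes are uncorrelated. Call a set of populations $\mathcal F\subset\mathbb R^N$ \emph{$m$-learnable} if some learner gives $\mu_A=y$ whenever $y\in\mathcal F$ and $|A|\geq m$.

\paragraph{Example: Polynomial model} Let $Q\geq N$ be a prime, and let $y_i\in\{0,...,Q-1\}$ be given by
\begin{equation}\label{poly}
y_i=\beta_0+\beta_1 i+\cdots+\beta_{m-1}i^{m-1} \mod Q~,
\end{equation}
with independent uniform coefficients. By polynomial interpolation, any $m$ outcomes are in one-to-one correspondence with the coefficients. They are therefore independent (Joffe, 1974), and they determine all the other outcomes. The model is $m$-hard and its support is $m$-learnable.

\paragraph{\emph{Theorem 1:}} Let $p$ be any design, and write $\Pi_j=\Pi_j(m)$.
\begin{itemize}
\item[(a)] If $\xi$ is $m$-hard, every design-unbiased estimator satisfies
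\begin{equation}\label{bound}
E_\xi V_p(T)~\geq~ B_m:=\sum_{j\in U}\sigma_j^2\Big(\frac1{\Pi_j}-1\Big)~.
\end{equation}
\item[(b)] If $\mathcal F$ is $m$-learnable, then for any constants $a_j$ there is an estimator which is design-unbiased on $\mathbb R^N$ and, for all $y\in\mathcal F$ and $s\in\mathcal S$, is equal to
\begin{equation}\label{reachHT}
\sum_{j\in U}a_j+\sum_{j\in R_m(s)}(y_j-a_j)/\Pi_j~.
\end{equation}
\end{itemize}
Hence $B_m$ is exactly the least anticipated variance under any $m$-hard model with $m$-learnable support, such as \eqref{poly}.

\medskip\noindent
\emph{Proof:} (a) Let $u_j=y_j-a_j$, let $J_j$ be the indicator of $j\in R_m(s)$, and let
\[
Z=\sum_{j\in U}(J_j/\Pi_j-1)u_j~.
\]
The $u_j$ are uncorrelated, so $E(Z^2)=B_m$. Let $C$ be a component of $G_m$ none of whose samples contains $j$. Samples in different components share fewer than $m$ units. By Proposition 1, $\sum_{s\in C}p(s)T$ is thus a sum of functions of fewer than $m$ outcomes other than $y_j$. By \eqref{hard}, its product with $u_j$ has $\xi$-expectation zero. Summing over all such components gives $E\{(1-J_j)u_jT\}=0$. Together with unbiasedness, this yields
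\[
E(J_ju_jT)=E(u_jT)=E_\xi(u_jY)=\sigma_j^2~.
\]
Moreover, $E(J_ju_jY)=\Pi_j\sigma_j^2$ and $E\{u_j(T-Y)\}=0$. It follows that $E\{Z(T-Y)\}=B_m$, and the Cauchy-Schwarz inequality gives $E\{(T-Y)^2\}\geq B_m$.

(b) For a component $C$, a sample $s\in C$ and $v\in\mathbb R^N$, let
\[
L_s(v)=\sum_{j\in U}a_j+\sum_{j\in s}\frac{v_j-a_j}{\Pi_j\,\pi_j^C}~,\qquad \pi_j^C=\Pr(j\in s\,|\,s\in C)~.
\]
The conditional mean $L_C(v)$ of $L_s(v)$ given $s\in C$ is \eqref{reachHT} with $v$ in place of $y$. So $L_s(y)$ is design-unbiased. Fix a spanning tree of each component, and write $s\sim s'$ for its edges. Let $C_{ss'}$ be the part of the tree that contains $s$ after deleting the edge $s\sim s'$, and put
\[
F_{ss'}(v)=\sum_{s''\in C_{ss'}}p(s'')\{L_{s''}(v)-L_C(v)\}~.
\]
The same sum over the whole of $C$ is zero, so $F_{ss'}=-F_{s's}$. As $s'$ runs over the neighbours of $s$, the sets $C_{s's}$ partition $C\setminus\{s\}$. Hence $\sum_{s'\sim s}F_{ss'}(v)=p(s)\{L_s(v)-L_C(v)\}$. Define
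\[
T(s,y_s)=L_s(y)-\frac1{p(s)}\sum_{s'\sim s}F_{ss'}(\mu_{s\cap s'})~.
\]
Whatever $y$ is, the two ends of an edge use the same predictions, so their contributions to $E_p(T)$ cancel and $T$ is design-unbiased. If $y\in\mathcal F$, then $\mu_{s\cap s'}=y$ on every edge, and $T=L_C(y)$.

Finally, when the $a_j$ are the model means, the error of \eqref{reachHT} is $Z$. $\square$

\bigskip
It follows that \emph{every $m$-learnable set admits a design-unbiased estimator with zero variance on that set if and only if $m\leq m(p)$}. In this sense $m(p)$ is the number of observations available for unbiased learning. Independent outcomes are $N$-hard and $\Pi_j(N)=\pi_j$, which gives the Godambe-Joshi bound. Under SRS, the theorem shows that the training size $n-1$ of the delete-one SRB method cannot be raised to $n$ by any unbiased method.

\section{Designs that imitate SRS} \label{copies}

Let $2\leq t\leq n<N$. Call a design of fixed size $n$ an \emph{order-$t$ copy} of SRS if its inclusion probabilities of all orders up to $t$ are those of SRS. For every population, the HT estimator then has the same first $t$ moments as under SRS. Put
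\[
\lambda=\frac{n(n-1)}{N-1}~,\qquad \omega=\frac{n^2}{N}~,\qquad \gamma=\frac{N(N-n)}{n}=\sum_{i\in U}\Big(\frac1{\pi_i}-1\Big)~,
\]
and notice that $\omega-1<\lambda<\omega$.

\subsection{The guaranteed training size}

A symmetric block design consists of $N$ blocks of size $n$, such that any two units lie in $\lambda$ blocks and any two blocks share $\lambda$ units. The hyperplanes of a finite projective space of dimension at least two are an example.

\paragraph{\emph{Theorem 2:}} Let $N\geq6$.
\begin{itemize}
\item[(a)] Every order-2 copy of SRS has $m(p)\geq\lceil\lambda\rceil$.
\item[(b)] A uniformly chosen block of a symmetric block design is an order-2 copy with $m(p)=\lambda$, and $\Pi_i(\lambda+1)=\pi_i$ for all $i$.
\item[(c)] For all $2\leq t\leq n<N$, there is an order-$t$ copy with at most $M=N^{4t}$ possible samples, any two of which share fewer than
\[
h=\big\lceil\omega+4\sqrt{\omega t\log N}+8t\log N\big\rceil
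\]
units. In particular, $\Pi_i(h)=\pi_i$ for all $i$.
\end{itemize}

\noindent
\emph{Proof:} (a) Fix $s\in\mathcal S$ and $j\notin s$, and draw $s'$ from $p$ conditionally on $j\in s'$. Then $|s\cap s'|$ has mean $\sum_{i\in s}\pi_{ij}/\pi_j=\lambda$. Some possible sample therefore contains $j$ and shares at least $\lceil\lambda\rceil$ units with $s$.

(b) Here $\pi_i=n/N$ and $\pi_{ij}=\lambda/N$, as under SRS. The graph $G_\lambda$ is complete, and $G_{\lambda+1}$ has no edges.

(c) We draw many samples and calibrate their probabilities, in the spirit of Monte Carlo cubature (Hayakawa, 2021). Consider the functions of an $n$-subset $s$ spanned by the indicators of $B\subset s$, for $|B|=t$. Since the size of $s$ is fixed, this space also contains the indicators with $|B|<t$. Its dimension is $D\leq N^t$. Let $\phi=(\phi_1,...,\phi_D)^\top$ be a basis that is orthonormal under SRS, with $\phi_1=1$, so that $\phi$ has mean $e_1=(1,0,...,0)^\top$. The value $\|\phi(s)\|^2$ does not depend on the orthonormal basis, and the space is invariant under permutations of $U$. Hence $\|\phi(s)\|^2$ is constant and equal to its mean $D$.

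Draw $s^1,...,s^M$ independently by SRS, and let $\Gamma=M^{-1}\sum_{b=1}^M\phi(s^b)\phi(s^b)^\top$. In Frobenius norm, the mean of $\|\Gamma-I\|^2$ is at most $D^2/M$. By Markov's inequality,
\[
\Pr\big\{\|\Gamma-I\|>1/(3\sqrt D)\big\}\leq 9D^3/M\leq 9/N^t\leq1/4~.
\]
Outside this event $\Gamma^{-1}-I$ has operator norm at most $1/(2\sqrt D)$. The weights $w_b=e_1^\top\Gamma^{-1}\phi(s^b)/M$ then satisfy
\[
|Mw_b-1|=|e_1^\top(\Gamma^{-1}-I)\phi(s^b)|\leq1/2\qquad\text{and}\qquad\sum_b w_b\,\phi(s^b)=e_1~.
\]
So they are probabilities, and selecting $s^b$ with probability $w_b$ is an order-$t$ copy.

The overlap of two draws is hypergeometric with mean $\omega$. Bernstein's inequality, which holds for sampling without replacement (Hoeffding, 1963, Section 6), bounds the probability that it is at least $\omega+x$ by $\exp\{-x^2/(2\omega+2x/3)\}$. For $x=\sqrt{2\omega L}+L$ this is at most $e^{-L}$. Take $L=2\log M=8t\log N$. The probability that some two draws share $h$ or more units is then at most $1/2$. Both requirements hold with probability at least $1/4$. $\square$

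\paragraph{Example: Polynomial model, cont'd} Let $m=\lambda+1$ in case (b), or $m=h$ in case (c), and suppose $m<n$. Every sample reveals the whole population. The ordinary model-assisted estimator
\begin{equation}\label{MA}
\widehat Y_{MA}=\sum_{i\in U}\mu_{s,i}+H_s(y-\mu_s)
\end{equation}
makes no error on these populations, and neither does the delete-one SRB estimator under SRS. Yet under the copy of SRS, the best design-unbiased estimator is the HT estimator. Indeed, the means $a_j$ are equal, so that \eqref{reachHT} reduces to $H_s(y)$.

\subsection{Comparison with the SRB method}

By Theorem 2(a), about $n^2/N$ observations can always be used. This is not true of the SRB method, however its subsampling scheme is chosen.

\paragraph{\em Proposition 2} Fix $t\geq2$. For large $N$ and $t\leq n\leq N/4$, the design in Theorem 2(c) can be chosen such that, under every valid subsampling scheme,
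\[
|s_1|<16\,t\,\frac{\log N}{\log(N/n)}~.
\]

\noindent
\emph{Proof:} Let $f=n/N$, $\ell=\lceil16t\log N/\log(1/f)\rceil$ and $r=\lceil2\log N/\log(1/f)\rceil$. Then $N\leq f^{-r/2}$ and $f^{\ell/2}\leq M^{-2}$. The probability that some $\ell$-subset of $U$ lies in $r$ of the $M$ draws is at most
\[
N^\ell M^rf^{\ell r}\leq(Mf^{\ell/2})^r\leq M^{-r}~.
\]
Next, $(1-f)^4\geq f$ for $f\leq1/4$, so that $(1-f)^{r-1}\geq f^{(r-1)/4}\geq N^{-1/2}$. For any given $r-1$ draws, the indicators of the units being covered are negatively associated (Joag-Dev and Proschan, 1983). These draws thus cover $U$ with probability at most $\{1-(1-f)^{r-1}\}^N\leq e^{-\sqrt N}$. There are at most $M^r=\exp\{O(\log^2N)\}$ choices of draws.

For large $N$ we can therefore add two requirements in the proof of Theorem 2(c): every set of $\ell$ or more units lies in fewer than $r$ draws, and no $r-1$ draws cover $U$. Then $|s_1|\geq\ell$ implies $\pi_{2i}=0$ for some $i\notin s_1$. $\square$

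\bigskip
For instance, if $n=N^{3/4}$ and $t=2$, the SRB training size is bounded by a constant, whereas about $\sqrt N$ observations are available to other unbiased estimators. The estimator in Theorem 1(b) is one of them, but it requires a list of the possible samples. A simpler one is the \emph{overlap estimator}
\begin{equation}\label{YO}
\widehat Y_O=H_s(y)-\sum_{s'}p(s')\big\{H_s(\mu_{s\cap s'})-H_{s'}(\mu_{s\cap s'})\big\}~.
\end{equation}
The second sample $s'$ is only simulated, and no outcome outside $s$ is used.

\paragraph{\em Proposition 3} $\widehat Y_O$ is design-unbiased for every design and every learner.

\medskip\noindent
\emph{Proof:} The expression in braces changes sign when $s$ and $s'$ are interchanged, while $p(s)p(s')$ does not. $\square$

\bigskip
This is the antisymmetric-function device of Stein (1986). Unbiasedness is kept if the sum in \eqref{YO} is replaced by an average over independent draws of $s'$. One then needs only the $\pi_i$ and the sample selection program, and no conditional inclusion probabilities.

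\subsection{Learning from noisy outcomes}

The threshold does not depend on the outcomes being free of noise. Let $x^1,...,x^K\in\{-1,1\}^N$ be a known \emph{dictionary} of candidate predictors. Let $\xi$ be the model
\[
y_i=x_i^k z_i~,
\]
where $k$ is uniform on $\{1,...,K\}$ and, independently, the $z_i$ are independent signs with $\Pr(z_i=-1)=\rho<1/2$. Put
\[
\theta=1-2\rho~,\qquad\sigma^2=1-\theta^2~,\qquad \kappa=E\log(1+\theta z_i)>0~,\qquad m_0=\kappa^{-1}\log K~.
\]
Given $k$, the outcomes are independent with means $\mu^\circ=\theta x^k$ and variance $\sigma^2$. The Godambe-Joshi bound is then $\sigma^2\gamma$, and it is attained by the infeasible difference estimator
\[
\widehat Y_D=\sum_{i\in U}\mu_i^\circ+H_s(y-\mu^\circ)~.
\]
In comparison, the HT estimator has variance at most $\gamma N/(N-1)$ under any order-2 copy. We consider a typical dictionary, whose entries are independent fair signs generated after the design is fixed. As will be seen, slightly more than $m_0$ observations then suffice to identify $k$.

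\paragraph{\emph{Theorem 3:}} Fix $\rho\in[0,1/2)$ and $\epsilon\in(0,1)$. Let $N\rightarrow\infty$, with $t\geq2$ and $t\log N=o(\omega)$. Each of the following holds with probability tending to one over the dictionary.
\begin{itemize}
\item[(a)] If $m_0\leq(1-\epsilon)n^2/N$, then under any given order-2 copy there is a learner for which $E_\xi V_p(\widehat Y_O)=\{\sigma^2+o(1)\}\gamma$.
\item[(b)] If $m_0\geq(1+\epsilon)n^2/N$, then under the order-$t$ copy of Theorem 2(c), all design-unbiased estimators satisfy $E_\xi V_p(T)\geq\{1-o(1)\}\gamma$.
\item[(c)] If $m_0\leq(1-\epsilon)n$, then there is a learner for which $\widehat Y_{MA}$ has anticipated mean squared error $\{\sigma^2+o(1)\}\gamma$ under any given order-2 copy, and so has the delete-one SRB estimator under SRS.
\end{itemize}

\noindent
\emph{Proof:} Products of vectors are taken componentwise, and $c$ denotes positive constants depending only on $\rho$ and $\epsilon$. Let $W_A(v)=\prod_{i\in A}(1+\theta v_i)$. The probability of $z_A$ is $2^{-|A|}W_A(z)$. Since $\log W_A(z)$ is a sum of independent bounded terms with mean $\kappa$, Hoeffding's inequality gives, for non-empty $A$ and $d>0$,
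\begin{equation}\label{hoeff}
\Pr\big\{\big|\log W_A(z)-\kappa|A|\big|\geq d\big\}\leq2\exp(-cd^2/|A|)~.
\end{equation}

Given an integer $m$, define a learner as follows. If $|A|<m$, let $\mu_A=0$. Otherwise, let $A'$ consist of the first $m$ units of $A$, let $\hat k$ maximise $W_{A'}(x^ly)$ over $l$, and let $\mu_A=\theta x^{\hat k}$. Its error is bounded by the random coding argument of Shannon (1957). We have $x^ky=z$. For $l\neq k$, the vector $x^ly$ is uniform when the dictionary is random, so that $W_{A'}(x^ly)$ has mean one. Thus, on average over the dictionary and for any $\tau$,
\[
\Pr(\hat k\neq k)\leq\Pr\{W_{A'}(z)\leq e^\tau\}+Ke^{-\tau}~.
\]
Taking $\tau=(1-\epsilon/4)\kappa m$ and using \eqref{hoeff}, we obtain
\begin{equation}\label{decode}
\Pr(\hat k\neq k)\leq3e^{-cm}\qquad\text{if } m_0\leq(1-\epsilon/2)m~.
\end{equation}

(a) Take $m=\lceil(1-\epsilon/2)\omega\rceil$, so that \eqref{decode} applies. Since $\sum_{s'}p(s')H_{s'}(\mu^\circ)=\sum_i\mu_i^\circ$,
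\[
\widehat Y_O-\widehat Y_D=\sum_{s'}p(s')\,(H_s-H_{s'})(\mu^\circ-\mu_{s\cap s'})=\Delta_1+\Delta_2~,
\]
where $\Delta_1$ collects the terms with $|s\cap s'|<m$. Given $s$, the overlap $|s\cap s'|$ has mean $\omega$ and variance at most $\omega$, as under SRS. By Chebyshev's inequality, these terms have total probability at most $4/(\epsilon^2\omega)$. In each of them $\mu_{s\cap s'}=0$, so the Cauchy-Schwarz inequality gives
\[
E(\Delta_1^2)\leq\frac4{\epsilon^2\omega}\cdot2E_\xi V_p\{H_s(\mu^\circ)\}\leq\frac{16\gamma}{\epsilon^2\omega}=o(\gamma)~.
\]
In the other terms, $(H_s-H_{s'})(\mu^\circ-\mu_{s\cap s'})$ is zero if $\hat k=k$, and is always at most $4N$ in absolute value. The average of $E(\Delta_2^2)$ over the dictionary is therefore at most $48N^2e^{-cm}\rightarrow0$. The claim follows from Markov's inequality, $\gamma\geq1$, and the triangle inequality.

(b) For $s\in\mathcal S$, let $\mathcal A_s$ consist of the singletons of $U$ and the overlaps of $s$ with the other possible samples. There are at most $2M=e^{o(\omega)}$ such sets, each of size at most $(1+\epsilon/4)\omega$ for large $N$. Let $\mathcal V_s$ be the space of sums of functions of $y_A$, for $A\in\mathcal A_s$. Give it the norm $\|g\|^2=2^{-N}\sum_yg(y)^2$, where $y$ runs over $\{-1,1\}^N$. By Proposition 1 with $C=\{s\}$, the error $T(s,y_s)-Y$ of any design-unbiased estimator belongs to $\mathcal V_s$. We shall show that, with probability tending to one,
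\begin{equation}\label{norm}
E_\xi\{g(y)^2\}\geq\{1-o(1)\}\|g\|^2\qquad\text{for all } s\in\mathcal S \text{ and } g\in\mathcal V_s~.
\end{equation}
This suffices, because $\sum_sp(s)\|T(s,\cdot)-Y\|^2\geq\gamma$ by Theorem 1(a) for independent fair signs.

To prove \eqref{norm}, we combine the truncation used for channel resolvability (Han and Verd\'u, 1993) with a matrix Chernoff bound, as in Ahlswede and Winter (2002). Let now $\tau=(1+\epsilon/2)\kappa\omega$, and let $\mathcal E_s$ be the event that $W_A(z)\leq e^\tau$ for all $A\in\mathcal A_s$. By \eqref{hoeff}, its probability $\alpha_s$ is at least $1-4Me^{-c\omega}$, which tends to one. For $x\in\{-1,1\}^N$, define on $\mathcal V_s$ the non-negative quadratic form
\[
\Psi_x(g)=E_z\big\{1_{\mathcal E_s}\,g(xz)^2\big\}~.
\]
Then $E_\xi\{g(y)^2\}\geq K^{-1}\sum_l\Psi_{x^l}(g)$. For uniform $x$, the mean of $\Psi_x(g)$ is $\alpha_s\|g\|^2$.

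The monomials $\prod_{i\in B}y_i$, with $B$ contained in a member of $\mathcal A_s$, form an orthonormal basis of $\mathcal V_s$. Assign each of them to one such member. This splits $g$ as $\sum_Ag^A$, where $g^A$ depends only on $y_A$ and $\|g\|^2=\sum_A\|g^A\|^2$. Every value of $z_A$ that is compatible with $\mathcal E_s$ has probability at most $2^{-|A|}e^\tau$, so $\Psi_x(g^A)\leq e^\tau\|g^A\|^2$. By the Cauchy-Schwarz inequality,
\[
\Psi_x(g)\leq2M\sum_A\Psi_x(g^A)\leq2Me^\tau\|g\|^2~.
\]

We use the following bound (Tropp, 2012, Theorem 1.1 and Remark 5.3). Let independent positive semi-definite matrices of order $d$ have eigenvalues at most $R$, and let the mean of their sum have least eigenvalue $\nu$. Then, for $0<\delta<1$, the least eigenvalue of the sum exceeds $(1-\delta)\nu$, except with probability at most $d\exp\{-\delta^2\nu/(2R)\}$. Apply this to $\Psi_{x^1},...,\Psi_{x^K}$, with $d\leq2^N$, $R=2Me^\tau$, $\nu=K\alpha_s\geq K/2$ and $\delta=1/N$. The probability of an exception for some $s$ is at most
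\[
M2^N\exp\Big\{-\frac{Ke^{-\tau}}{8N^2M}\Big\}~.
\]
Here $Ke^{-\tau}\geq e^{\epsilon\kappa\omega/2}$, while $N$ and $M$ are $e^{o(\omega)}$. The probability thus tends to zero, and \eqref{norm} follows.

(c) Take $m=n-1$, so that \eqref{decode} applies for large $N$. If $\mu_s=\mu^\circ$, then $\widehat Y_{MA}=\widehat Y_D$. Under SRS, if the fit on $s\setminus\{j\}$ equals $\mu^\circ$, then
\[
\widehat Y_1=\sum_{i\in s}y_i+\sum_{i\notin s}\mu_i^\circ+(N-n)(y_j-\mu_j^\circ)~,
\]
and the average of these expressions over $j\in s$ is again $\widehat Y_D$. All three estimators are $O(N)$. On average over the dictionary, the mean squared difference from $\widehat Y_D$ is therefore $O(N^2ne^{-cn})$ in both cases. We conclude as in (a). $\square$

\section{Illustration} \label{illustration}

The effect can be seen exactly in a small example. The projective plane of order 127 has $N=16257$ points, and as many lines of $n=128$ points. Selecting a line at random is an order-2 copy of SRS with $\lambda=1$. Give the units distinct non-zero vectors $x_i\in\{0,1\}^{17}$ of binary features, and let
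\[
y_i=(-1)^{x_i^\top\beta}~,
\]
where $\beta$ is uniform on $\{0,1\}^{17}$. The outcome is thus an interaction between an unknown subset of the features. The learner solves for $\beta$ by Gaussian elimination modulo 2, and predicts signs. It makes no error if the training vectors span the feature space.

Suppose the $x_i$ are assigned at random without replacement. Any given $m$ of them lie in a given hyperplane with probability at most $2^{-m}$, and so fail to span with probability at most $2^{17-m}$. By a union bound and Markov's inequality, there is an assignment with two properties. First, every line spans the space, even after deleting any two units. Second, a simple random sample of 127 units fails to span with probability at most $2^{-109}$. Fix this assignment. Under the line design the learner is then perfectly stable under one or two deletions, in the sense of Sanguiao Sande and Zhang (2020).

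\begin{table}[htbp]
\centering
\caption{Anticipated mean squared errors under two designs with the same $\pi_i$ and $\pi_{ij}$.}
\medskip
\begin{tabular}{| l | r | r |} \hline
Estimator & SRS & Random line \\ \hline
HT & $2.05\times10^6$ & $2.05\times10^6$ \\ \hline
Ordinary model-assisted & $<10^{-23}$ & $0$ \\ \hline
Best design-unbiased & $<10^{-23}$ & $2.05\times10^6$ \\ \hline
\end{tabular} \label{tab}
\end{table}

The entries of Table \ref{tab} are derived as follows. The outcomes are pairwise independent fair signs, so the HT estimator has anticipated variance $\gamma$ under both designs. The model is 2-hard, and by Theorem 1(a) no unbiased estimator does better under the line design. Under SRS, both $\widehat Y_{MA}$ and the delete-one $\widehat Y_1$ err by at most $4N$, and only if the training vectors fail to span. Their mean squared errors are at most $16N^22^{-109}<10^{-23}$.

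\section{Summary remarks} \label{summary}

An exactly design-unbiased estimator can learn only through the units that its sample shares with other possible samples. Under SRS this costs one observation, and the delete-one SRB method has the largest possible training size. For designs known only to share the low-order inclusion probabilities of SRS, the training size that can be guaranteed is about $n^2/N$. The SRB method does not always achieve it, the estimators given here do, and no unbiased method can guarantee more.

These are worst-case statements about exact unbiasedness. They do not say that a particular learner, such as a random forest, will lose efficiency on a particular survey population. On the positive side, the estimator in Theorem 1(b) may have a large variance outside $\mathcal F$, and the efficiency of the overlap estimator has been proved only for the dictionary model. It would be useful to know its variance for general learners, and to find the smallest design bias that restores the use of the whole sample.

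\end{document}
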